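\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\MST}{\mathsf{MST}}
\newcommand{\UST}{\mathsf{UST}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\N}{\mathbb{N}}

\title{Discovery Trees of Edge Exchangeable Graphs:\\ Equivalence, Singularity and Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edges of an edge exchangeable graph that close no cycle on arrival form a minimal spanning tree. A random walk driven by the same edge measure produces a weighted uniform spanning tree. We ask when the two can be told apart. For a measure with infinite connected support, their laws are either equivalent or mutually singular, and they are equivalent if the graph is eventually forever connected. When the probability that a vertex arrives in a new component tends to zero, we give a necessary and sufficient condition for equivalence. For the weights $(ij)^{-\gamma}$ it is $\gamma>2$. Finally we let the walk restart, by joining a root to each vertex with $q$ times the intensity of that vertex. For $q>1$, and with no further assumption, the two laws on the enlarged network are equivalent if and only if the original graph is eventually forever connected. This characterization fails for every $q\le 1$.
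\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Model}

Let $\mu$ be a finite measure on the unordered pairs of distinct natural numbers. Its support is the graph formed by the pairs $e$ with $\mu_e>0$. \emph{Throughout, the support is infinite and connected}, and ``edge'' and ``spanning tree'' refer to the support. Each edge $e$ arrives at the times of a Poisson process of intensity $\mu_e$, independently of the others, and $\tau_e$ denotes its first arrival. The edge exchangeable graph $G_t$ consists of the edges that have arrived by time $t$ and their endpoints \cite{CD,CCB,Janson}. For $e=\{i,j\}$ put
\[
M_i:=\sum_k\mu_{ik},\qquad M_e:=M_{ij}:=M_i+M_j-\mu_{ij},\qquad H(\mu):=\sum_e\frac{\mu_e}{M_e}.
\]
Eriksson \cite{Eriksson} proved that $G_t$ is \emph{eventually forever connected}, that is, almost surely connected for all large $t$, if and only if $H(\mu)<\infty$. The term $\mu_e/M_e$ is the probability that $e$ starts a new component. Thus
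\[
\beta_k:=\sum_j\frac{\mu_{jk}}{M_{jk}}
\]
is the probability that vertex $k$ arrives in a new component.

\begin{definition}
The \textbf{discovery tree} consists of the edges $e$ whose endpoints are not joined by a path before time $\tau_e$. It is the minimal spanning tree for the costs $\tau_e$. We write $\MST$ for its law.
\end{definition}

Each $G_t$ is finite and every edge eventually arrives, so this is indeed a spanning tree. It depends only on the order of arrivals. Hence it is the same for the discrete time model, and rescaling $\mu$ does not affect it.

\begin{definition}
Run the Markov chain with transition probabilities $p_{ij}:=\mu_{ij}/M_i$, and keep the edge by which each vertex other than the initial one is first entered. We write $\UST$ for the law of the resulting tree.
\end{definition}

The chain is positive recurrent, so this too is a spanning tree. It is the Aldous--Broder construction \cite{Aldous,Broder} of the uniform spanning tree with conductances $\mu$. We write $\MST\sim\UST$ if the two laws are equivalent (mutually absolutely continuous) and $\MST\perp\UST$ if they are mutually singular.

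\subsection{Contributions}

We show that either $\MST\sim\UST$ or $\MST\perp\UST$ (Theorem \ref{thm:dichotomy}), and that eventual forever connectedness implies equivalence (Theorem \ref{thm:connected}). Our main results are two converses.

The first assumes $\beta_k\to0$, a weakening of $H(\mu)<\infty$ which holds for all rank one measures $\mu_{ij}=x_ix_j$. With the vertices labelled so that $M_1\ge M_2\ge\cdots$, Theorem \ref{thm:criterion} states that
\[
\MST\sim\UST\quad\Longleftrightarrow\quad\sum_{j<k<i}\frac{\mu_{ij}\,\mu_{ik}}{M_i\,M_k}<\infty .
\]
If in addition $\limsup_i\sup_jp_{ij}<1$, this condition is the same as eventual forever connectedness.

The second needs neither assumption. Add a vertex $0$ and give the edge $\{0,i\}$ intensity $qM_i$. Theorem \ref{thm:restart} states that for $q>1$ the two laws on the enlarged network are equivalent if and only if $G_t$ is eventually forever connected. Each $q\le1$ has a counterexample, although for a given $\mu$ the exceptional values of $q$ can accumulate only at $0$.

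\subsection{Structure}

Subsections \ref{sec:motivation} and \ref{sec:related} discuss the question and earlier work. Section \ref{sec:prelim} collects the standard facts we use. Section \ref{sec:equiv} proves the dichotomy and the sufficient condition, Section \ref{sec:sing} the exact criterion, and Section \ref{sec:restart} the result on the enlarged network.

\subsection{Motivation}\label{sec:motivation}

A network of interactions can be observed by sampling interactions independently or by following them from one participant to the next. In stationarity both designs see edges with distribution $\mu$. Suppose that only the non-redundant links are kept, without their order or direction. Singularity means that this record, continued forever, reveals the design without error. Equivalence means that every almost sure statement about one design holds for the other.

The trace of a walk is always connected, which suggests that Eriksson's series measures the difference between the designs. But the finished discovery tree is connected whatever happened on the way, and it does not show which of its edges once started a component. It is therefore not clear that temporary disconnections leave any mark on it. Sometimes they leave none (Example \ref{ex:windmill}). Our converses give general conditions under which they do.

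\subsection{Related Work}\label{sec:related}

\subsubsection{Edge Exchangeable Graphs}

The models were introduced in \cite{CD,CCB}, and Janson \cite{Janson} studied the associated simple graphs. Besides characterizing eventual forever connectedness, Eriksson \cite{Eriksson} showed that it allows the vertex set to be coupled with an independent urn scheme. Theorem \ref{thm:connected} is in the same spirit, and the edge blocks $C_k$ below are those used for completeness in \cite{Eriksson}. For finite unweighted graphs, the number of components started by a random edge ordering was studied in \cite{Forest}.

\subsubsection{Comparisons of Random Spanning Trees}

Minimal and uniform spanning trees usually differ. On complete graphs they even have different local limits \cite{AB}, although the directed version of the minimal tree has the same local limit as the uniform tree \cite{BR}. The closest work to ours is that of Babson et al.\ \cite{Babson}, who compare the two laws on finite graphs. The idea of comparing trees that differ by moving an edge within a triangle, which we use in Section \ref{sec:restart}, appears there. M\'esz\'aros and Peled \cite{MP} couple the uniform tree of a finite graph of large minimum degree with independent choices of neighbours, up to a small fraction of the edges. Absolute continuity requires control of all but finitely many edges. It has been studied for a different pair of laws, the free and wired uniform forests, by Cao, Li and Yu \cite{CLY}.

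The model for our criterion is Kakutani's theorem \cite{Kakutani}, though neither of our laws is in general a product measure. We know of no earlier criterion for the equivalence of minimal and uniform spanning trees.

\section{Preliminaries and Notation}\label{sec:prelim}

Since $\sum_iM_i<\infty$, we may label the vertices of the support so that $M_1\ge M_2\ge\cdots>0$. Let $C_k$ be the set of edges $\{j,k\}$ with $j<k$, and put
\[
\Lambda_k:=\sum_{j<k}\mu_{jk},\qquad \varepsilon_k:=\sum_{i>k}p_{ki}=1-\frac{\Lambda_k}{M_k},\qquad h_k:=\sum_{j<k}p_{jk}.
\]
For $j<k$ we have $M_j\le M_{jk}\le2M_j$, and therefore
\begin{equation}\label{eq:basic}
\tfrac12\sum_k\varepsilon_k\le H(\mu)\le\sum_k\varepsilon_k,\qquad \varepsilon_k+h_k\le2\beta_k .
\end{equation}
Let $g(j,k)$ be the expected number of visits to $k$ by the walk started at $j$, strictly before it hits $1$. In particular $g(1,\cdot)=0$.

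We give the set of spanning trees the product $\sigma$-algebra and write $T$ for a generic tree. For distinct edges $e,f$, let $\mathcal T_{e,f}$ be the set of spanning trees $T$ with $e\in T$ and $f\notin T$ for which $s_{e,f}(T):=T-e+f$ is a spanning tree. We call the bijection $s_{e,f}:\mathcal T_{e,f}\to\mathcal T_{f,e}$ a \emph{swap}. Two spanning trees with finite symmetric difference are linked by finitely many swaps.

We use two standard facts about minimal spanning trees \cite{LPS}. Both reduce to finite graphs, since each $G_t$ is finite.
\begin{itemize}
\item[(M1)] A spanning tree $T$ is the discovery tree if and only if $\tau_f>\tau_e$ whenever $f\notin T$ and $e$ lies on the path in $T$ between the endpoints of $f$.
\item[(M2)] Adding one arrival of an edge $e$ either leaves the discovery tree unchanged, or inserts $e$ and removes one other edge.
\end{itemize}
The law $\UST$ does not depend on the initial vertex of the walk, and has the following properties.
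\begin{itemize}
\item[(U1)] For $A\subset\mathcal T_{e,f}$ we have $\mu_e\,\UST(s_{e,f}A)=\mu_f\,\UST(A)$.
\item[(U2)] The path in $T$ from $k$ to $l$ is distributed as the loop erasure of the walk from $k$ stopped at $l$. By a last exit decomposition, the path from $v_0$ to $1$ begins with $v_0,\dots,v_m$ with probability at most $\prod_{s<m}g(v_s,v_s)p_{v_sv_{s+1}}$.
\item[(U3)] Given the path from $k$ to $1$, an edge $\{j,k\}$ not on it belongs to $T$ with probability at most $g(j,j)p_{jk}$.
\item[(U4)] If $A,B$ are disjoint finite sets of edges, the events $\{T\cap A=\emptyset\}$ and $\{T\cap B=\emptyset\}$ have non-positive covariance.
\end{itemize}
For finite networks see \cite[Chapters 2 and 4]{LP}. Fact (U3) is Kirchhoff's formula in the network with the path contracted, combined with Rayleigh monotonicity, because $g(j,j)/M_j$ is the effective resistance between $j$ and $1$.

To pass to our setting, exhaust the support by finite connected subnetworks. The probability of each finite trajectory of the walk converges. By recurrence, the walk stopped after any prescribed finite sequence of visits then converges in total variation. Hence so does the subtree of $T$ spanned by any finite vertex set, and $g(j,j)$ converges as well. This gives (U2)--(U4). It also gives (U1), since $\mathcal T_{e,f}$ is a countable disjoint union of cylinder events, one for each possible cycle in $T+f$.

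Finally, the arrivals form a Poisson process $\xi$ of pairs $(e,t)$ with intensity $\lambda=\mu\otimes dt$. We use the Poincar\'e inequality \cite[Chapter 18]{LastPenrose}, which for bounded $F$ reads
\begin{equation}\label{eq:poincare}
\V[F(\xi)]\le\E\int\big(F(\xi+\delta_z)-F(\xi)\big)^2\lambda(dz).
\end{equation}
We also use the Mecke formula \cite[Chapter 4]{LastPenrose}: for $F\ge0$, the sum of $F(z,z',\xi)$ over ordered pairs of distinct points of $\xi$ has mean $\iint\E F(z,z',\xi+\delta_z+\delta_{z'})\lambda(dz)\lambda(dz')$.

\section{Equivalence}\label{sec:equiv}

Call a set of spanning trees \emph{invariant} if it is closed under swaps.

\begin{lemma}\label{lem:ergodic}
Under each of $\MST$ and $\UST$, swaps map null sets to null sets, and invariant events have probability $0$ or $1$.
\end{lemma}
\begin{proof}
For $\UST$ the first claim is (U1). Deleting the first step of the walk changes its tree in at most two edges. An invariant event for the tree is therefore a shift invariant event for the stationary walk, which is ergodic.

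Changing finitely many $\tau_e$ changes the graph only during a bounded time, so it changes the discovery tree in finitely many edges. Kolmogorov's 0-1 law gives the second claim for $\MST$.

The inverse of a swap is a swap, so it remains to show that $\MST(s_{e,f}A)>0$ when $A\subset\mathcal T_{e,f}$ and $\MST(A)>0$. We may assume that the cycle $K$ in $T+f$ is the same for all $T\in A$. With positive probability, the times of the edges outside $K$ are such that $A$ has positive conditional probability. Fix such times, and a tree $T\in A$ which they can produce. With positive conditional probability, all edges of $K$ arrive before all other edges, and $e$ is the last of them. In that case $T-e+f$ satisfies (M1), because the path in $T-e+f$ between two vertices lies in the union of $K$ and their path in $T$.
\end{proof}

The dichotomy now follows by the usual argument for ergodic quasi-invariant measures.

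\begin{theorem}\label{thm:dichotomy}
Either $\MST\sim\UST$ or $\MST\perp\UST$.
\end{theorem}
\begin{proof}
Suppose that $A$ is null for one law but not for the other. The union of its images under finite compositions of swaps is an invariant event. There are countably many such compositions, so by Lemma \ref{lem:ergodic} this event has probability $0$ under the first law and $1$ under the second.
\end{proof}

\begin{corollary}\label{cor:soft}
Let $Y_1,Y_2,\dots$ be uniformly bounded, with $Y_k$ a measurable function of $T\cap B_k$, where each edge lies in only finitely many of the sets $B_k$. If $\E_{\MST}Y_k-\E_{\UST}Y_k\not\to0$, then $\MST\perp\UST$.
\end{corollary}
\begin{proof}
Otherwise $\MST$ has a density $R$ with respect to $\UST$. Enumerate the edges, and let $\mathcal F_n$ be generated by all but the first $n$ of them. Events in $\bigcap_n\mathcal F_n$ are invariant, so $\E_{\UST}[R\mid\mathcal F_n]\to1$ in $L^1$ by reverse martingale convergence. For each $n$, all but finitely many $Y_k$ are $\mathcal F_n$-measurable. Hence $\E_{\UST}[(R-1)Y_k]\to0$, a contradiction.
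\end{proof}

We will compare the laws through the events
\[
Z_k:=\{T\cap C_k=\emptyset\},
\]
which say that $k$ has a smaller label than all its neighbours in $T$.

\begin{lemma}\label{lem:recursive}
If $\sum_k\MST(Z_k)<\infty$ and $\sum_k\UST(Z_k)<\infty$, then $\MST\sim\UST$.
\end{lemma}
\begin{proof}
Let $\mathcal R_N$ be the event that $|T\cap C_k|=1$ for all $k>N$. Under either law there is almost surely an $n$ such that $T$ meets every $C_k$ with $k>n$. Choosing one edge of $T$ from each of these blocks gives a spanning forest with $n$ components, so $T$ has only $n-1$ further edges. Thus both laws are carried by the increasing union of the $\mathcal R_N$. Fix $N$ large enough that $\UST(\mathcal R_N)>0$.

On $\mathcal R_N$, the restriction of $T$ to $\{1,\dots,m\}$ is connected for every $m\ge N$. Indeed, if a path between two of these vertices had largest vertex $k>m$, it would use two edges of $C_k$. Conversely, a spanning tree of $\{1,\dots,N\}$ together with one edge from each later block is a spanning tree. Hence
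\[
\mathcal R_N=\mathcal S_N\times\prod_{k>N}C_k,
\]
where $\mathcal S_N$ is the finite set of spanning trees of $\{1,\dots,N\}$.

Let $\nu$ be the product law on $\prod_{k>N}C_k$ which picks $e\in C_k$ with probability $\mu_e/\Lambda_k$. By (U1), under $\UST(\cdot\mid\mathcal R_N)$ the coordinate in $C_k$ has this distribution conditionally on all other coordinates, and each element of $\mathcal S_N$ has positive probability. So $\UST(\cdot\mid\mathcal R_N)$ is the product of $\nu$ and a strictly positive law on $\mathcal S_N$.

If the discovery tree lies in $\mathcal R_N$ and $k>N$, then its path from $k$ to any $j<k$ starts with its unique edge in $C_k$. By (M1), that edge is the first edge of $C_k$ to arrive. These first edges have joint law $\nu$. So the restriction of $\MST$ to $\mathcal R_N$ is bounded by the product of $\nu$ and counting measure on $\mathcal S_N$. Letting $N\to\infty$ gives $\MST\ll\UST$, and Theorem \ref{thm:dichotomy} applies.
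\end{proof}

\begin{theorem}\label{thm:connected}
If $G_t$ is eventually forever connected, then $\MST\sim\UST$.
\end{theorem}
\begin{proof}
The first edge to arrive at $k$ belongs to the discovery tree. The first step of the walk started at $k$ belongs to the tree of that walk. Each lies in $C_k$ with probability $1-\varepsilon_k$, so $Z_k$ has probability at most $\varepsilon_k$ under both laws. Now use \eqref{eq:basic} and Lemma \ref{lem:recursive}.
\end{proof}

The converse fails without some assumption.

\begin{example}\label{ex:windmill}
Let the support consist of infinitely many triangles with one common vertex, and give each edge of the $n$th triangle intensity $2^{-n}$. Under both laws the triangles independently omit one uniformly chosen edge, so $\MST=\UST$. Each outer edge has $\mu_e/M_e=1/3$, so $H(\mu)=\infty$.
\end{example}

\section{Singularity}\label{sec:sing}

Throughout this section we assume that $\beta_k\to0$. Then $\varepsilon_k\to0$ and $h_k\to0$ by \eqref{eq:basic}. We write $c$ for finite constants which may depend on $\mu$, and $o(1)$ refers to $k\to\infty$.

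The difference between the laws is visible in a triangle with intensities $1,1,\delta$. As $\delta\to0$, a given tree containing the light edge has probability asymptotic to $\delta$ under $\UST$ and to $3\delta/4$ under $\MST$. We will show that a gap of this kind holds for enough of the events $Z_k$, and that their number is concentrated under both laws.

\begin{definition}
A \textbf{hook} of height $r\ge1$ from $k$ is a sequence $k=v_0<v_1<\dots<v_r>v_{r+1}$ with $v_{r+1}\ne v_{r-1}$. Its \textbf{weight} is $\prod_{s=0}^rp_{v_sv_{s+1}}$.
\end{definition}

A self-avoiding path from $k$ to a smaller vertex which avoids $C_k$ begins with a hook. The total weight of the hooks of height one from $k$ is
\begin{equation}\label{eq:sigma}
\sigma_k:=\sum_{i>k}p_{ki}\frac{\Lambda_i-\mu_{ik}}{M_i}=\frac1{M_k}\sum_{j\ne k}w_{jk},\qquad w_{jk}:=\sum_{i>\max(j,k)}\frac{\mu_{ij}\mu_{ik}}{M_i}.
\end{equation}
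Let $Q_{ki}:=p_{ki}1_{k<i}$, a matrix with row sums $\varepsilon_k$ and column sums $h_i$. The hooks of height $r$ from $k$ have total weight $(Q^{r-1}\sigma)_k$.

\begin{lemma}\label{lem:green}
The matrix $\Gamma_{jk}:=\sqrt{M_j/M_k}\,g(j,k)$, indexed by $j,k\ge2$, is symmetric and bounded on $\ell^2$. Moreover $\Gamma_{kk}=g(k,k)\to1$ and $\sum_{j\ne k}\Gamma_{jk}^2\to0$.
\end{lemma}
\begin{proof}
We have $\Gamma=\sum_{n\ge0}S^n$, where $S_{jk}:=\sqrt{p_{jk}p_{kj}}$ for $j,k\ge2$. Write $S=L+L^*$ with $L$ strictly upper triangular. By the Cauchy--Schwarz inequality,
\[
\sum_{k>N}(Lx)_k^2\le\sum_{k>N}\varepsilon_k\sum_{i>k}p_{ik}x_i^2\le\|x\|^2\sup_{k>N}\varepsilon_k .
\]
So $L$ is a norm limit of finite rank operators, and $S$ is compact. With $f_i:=x_i/\sqrt{M_i}$ and $f_1:=0$,
\[
\langle x,(I\pm S)x\rangle=\sum_{\{i,j\}}\mu_{ij}(f_i\pm f_j)^2 .
\]
This is positive for $x\neq0$, because the support is connected. Hence $\|S\|<1$, and $\Gamma-I=S(I-S)^{-1}$ is compact. The norm of its $k$th column therefore tends to zero.
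\end{proof}

Our error terms will be controlled by
\[
\rho_k:=\sum_{j\ge2}W_{kj}\sigma_j,\qquad W_{kj}:=\sum_{n\ge1}2^n(Q^n)_{kj}+\Gamma_{jk}^21_{j\ne k}\qquad(j,k\ge2).
\]
We do not claim that $\rho_k$ is small compared with $\sigma_k$ for every $k$. The following is enough.

\begin{lemma}\label{lem:good}
If $\sum_k\sigma_k<\infty$, then $\sum_{k>N}\rho_k<\infty$ for some $N$. If $\sum_k\sigma_k=\infty$, then for every $\theta>0$,
\[
\sum_{k:\,\rho_k\le\theta\sigma_k}\sigma_k=\infty .
\]
\end{lemma}
\begin{proof}
Fix $\theta>0$, and let $W_N$ be the restriction of $W$ to indices larger than $N$. By Lemma \ref{lem:green}, and since $\varepsilon_k,h_k\to0$, we can choose $N$ so that all row and column sums of $W_N$ are at most $\theta/2$. On these indices $\rho=W_N\sigma+b$, where $b_k:=\sum_{2\le j\le N}\Gamma_{jk}^2\sigma_j$ is summable. The bound on column sums gives the first claim.

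Now suppose that the displayed series converges. Then $a_k:=\sigma_k1_{\rho_k\le\theta\sigma_k}+b_k/\theta$ is summable, and $\sigma\le a+(W_N/\theta)\sigma$ on indices larger than $N$. Iterate this inequality. Since $\sigma\le1$, the bound on row sums makes the remainder vanish, so $\sigma\le\sum_{n\ge0}(W_N/\theta)^na$. The bound on column sums now gives $\sum_k\sigma_k<\infty$.
\end{proof}

\begin{lemma}\label{lem:ust}
For large $k$,
\[
(1-o(1))\big(\sigma_k-\sqrt{\sigma_k\rho_k}\big)\le\UST(Z_k)\le4(\sigma_k+\rho_k).
\]
\end{lemma}
\begin{proof}
On $Z_k$ the path from $k$ to $1$ begins with a hook. For large $k$ we have $g(v,v)\le2$ for all $v\ge k$, so (U2) gives
\[
\UST(Z_k)\le\sum_{r\ge1}2^{r+1}(Q^{r-1}\sigma)_k\le4(\sigma_k+\rho_k).
\]

For the lower bound, suppose that the walk from $k$ follows a hook $k,i,j$ of height one and then hits $1$ without returning to $k$. Its loop erasure then starts with $\{k,i\}$ and contains no edge of $C_k$. From $j$, the walk hits $k$ before $1$ with probability at most $g(j,k)$. So the path from $k$ to $1$ avoids $C_k$ with probability at least
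\[
\sigma_k-\frac1{M_k}\sum_{j\ne k}w_{jk}\,g(j,k).
\]
The array $w$ is symmetric, so $w_{jk}\le M_j\sigma_j$ by \eqref{eq:sigma}. Hence
\[
\frac1{M_k}\sum_{j\ne k}w_{jk}\,g(j,k)^2\le\sum_{j\ne1,k}\Gamma_{jk}^2\sigma_j\le\rho_k ,
\]
and by the Cauchy--Schwarz inequality the subtracted term is at most $\sqrt{\sigma_k\rho_k}$. Given any path from $k$ to $1$ avoiding $C_k$, (U3) shows that $T$ meets $C_k$ with probability at most $h_k\sup_jg(j,j)=o(1)$.
\end{proof}

We turn to the discovery tree. For $j<k$ let $d_{jk}\in(0,\infty]$ be the first time at which $j$ and $k$ are joined by a path avoiding $C_k$, and put
\[
X_k:=\sum_{\{j,k\}\in C_k}\mu_{jk}\,d_{jk}.
\]
By (M1), $Z_k$ occurs if and only if no edge $\{j,k\}\in C_k$ arrives before time $d_{jk}$. The $d_{jk}$ are independent of the arrivals in $C_k$, so $\MST(Z_k)=\E e^{-X_k}$.

\begin{lemma}\label{lem:mst}
For large $k$,
\[
\MST(Z_k)\le\big(\tfrac34+o(1)\big)\sigma_k+c\rho_k,\qquad \E e^{-X_k/2}\le c(\sigma_k+\rho_k).
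\]
\end{lemma}
\begin{proof}
For $u<v$ write $\ell_{uv}:=\Lambda_v-\mu_{uv}$, and call the step from $u$ to $v$ a \emph{drop} if $M_v<M_u/3$. If it is not a drop, then $\mu_{uv}\le\varepsilon_uM_u\le3\varepsilon_uM_v$, so
\begin{equation}\label{eq:nodrop}
\ell_{uv}\ge(1-\varepsilon_v-3\varepsilon_u)M_v .
\end{equation}
Take $k$ so large that $\varepsilon_u\le1/8$ for all $u\ge k$. Let $D$ be the first time $t$ at which $G_t$ contains a hook from $k$. Then $X_k\ge\Lambda_kD$.

We bound $\Prob(D\le t)$ by considering a hook $v_0,\dots,v_{r+1}$ of least height in $G_t$. For $1\le s<r$, the only edge of $C_{v_s}$ in $G_t$ is $\{v_{s-1},v_s\}$, since any other would give a lower hook. The edges required to be absent are distinct from each other and from the $r+1$ edges of the hook. So a given hook is present and of least height with probability at most its weight times
\[
tM_{v_0}\cdot tM_{v_r}\cdot\prod_{s=1}^{r-1}tM_{v_s}\exp(-t\ell_{v_{s-1}v_s}).
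\]
Put $x:=tM_k$. The first two factors are at most $x$ each. If the step to $v_s$ is not a drop, its factor is at most $tM_{v_s}e^{-tM_{v_s}/2}\le1$ by \eqref{eq:nodrop}. If it is the $m$th drop, its factor is at most $3^{-m}x$. Whatever the height, the whole expression is therefore at most
\[
\phi(x):=x^2\prod_{m\ge1}\max(1,3^{-m}x)\le\exp\big(c\log^2(2+x)\big).
\]
Treating height one separately, we obtain
\[
\Prob(D\le t)\le\sum_{i>k}t\mu_{ki}\big(1-e^{-t\ell_{ki}}\big)+\phi(tM_k)\rho_k .
\]
Integrate against $ae^{-at}\,dt$, where $a\in\{\Lambda_k/2,\Lambda_k\}\subset[M_k/4,M_k]$. Since $\int_0^\infty\phi(x)e^{-x/4}dx<\infty$, this gives
\begin{equation}\label{eq:psi}
\E e^{-aD}\le\sum_{i>k}\frac{\mu_{ki}}a\,\psi\Big(\frac{\ell_{ki}}a\Big)+c\rho_k,\qquad\psi(y):=1-\frac1{(1+y)^2}.
\end{equation}
Recall that $\sigma_k=\sum_{i>k}p_{ki}\ell_{ki}/M_i$. The second claim follows from \eqref{eq:psi} with $a=\Lambda_k/2$, using $\psi(y)\le2y$ and $M_i\le M_k$.

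For the first claim take $a=\Lambda_k=(1-o(1))M_k$. If the step from $k$ to $i$ is a drop, then
\[
\psi(\ell_{ki}/a)\le2\ell_{ki}/a\le\big(\tfrac23+o(1)\big)\ell_{ki}/M_i .
\]
If it is not, then $\psi(\ell_{ki}/a)\le\psi(M_k/a)=\frac34+o(1)$, while $\ell_{ki}/M_i=1-o(1)$ by \eqref{eq:nodrop}. Both estimates are uniform in $i$, and summing proves the claim.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $A\subset\N$ be finite and $F:=\sum_{k\in A}1_{Z_k}$. Then
\[
\V_{\UST}[F]\le\sum_{k\in A}\UST(Z_k),\qquad\V_{\MST}[F]\le2\sum_{k\in A}\E e^{-X_k/2}.
\]
\end{lemma}
\begin{proof}
The first bound follows from (U4). By (M2), adding an arrival turns at most one of the indicators off and at most one on. The squared change in $F$ is thus at most the number of indicators that change. In view of \eqref{eq:poincare}, we need to bound, for each $k$, the expected $\lambda$-measure of the points whose addition changes $1_{Z_k}$. We set $xe^{-x}=0$ for $x=\infty$.

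A point $(\{j,k\},t)$ with $j<k$ changes the indicator exactly when $Z_k$ holds and $t<d_{jk}$. These points contribute $\E[X_k1_{Z_k}]=\E[X_ke^{-X_k}]$.

Points on edges outside $C_k$ can only decrease the $d_{jk}$, so they can only turn the indicator on. Let $Y$ be the $\lambda$-measure of those which do. Superimpose an independent Poisson process of intensity $s\lambda$ on the edges outside $C_k$. By monotonicity, this raises the probability of $Z_k$ by at least $\E[1-e^{-sY}]$. In distribution, the superposition just speeds up these edges by the factor $1+s$. Hence
\[
\E[1-e^{-sY}]\le\E\big[e^{-X_k/(1+s)}-e^{-X_k}\big].
\]
Divide by $s$ and let $s\downarrow0$, using monotone convergence on the left and bounded convergence on the right. We get $\E Y\le\E[X_ke^{-X_k}]$. Since $xe^{-x}\le e^{-x/2}$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:criterion}
Suppose that $\beta_k\to0$, and label the vertices so that $M_1\ge M_2\ge\cdots$. If
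\begin{equation}\label{eq:criterion}
\sum_{j<k<i}\frac{\mu_{ij}\,\mu_{ik}}{M_i\,M_k}<\infty,
\end{equation}
then $\MST\sim\UST$. Otherwise $\MST\perp\UST$.
\end{theorem}
\begin{proof}
The series in \eqref{eq:criterion} is $\sum_{j<k}w_{jk}/M_k$. It is within a factor of two of
\[
\sum_k\sigma_k=\sum_{j<k}w_{jk}\Big(\frac1{M_j}+\frac1{M_k}\Big).
\]
If it converges, then Lemmas \ref{lem:good}, \ref{lem:ust} and \ref{lem:mst} verify the hypothesis of Lemma \ref{lem:recursive}.

Suppose that it diverges. By Lemmas \ref{lem:ust} and \ref{lem:mst}, we can choose $\theta>0$ and $N$ so that
\[
\UST(Z_k)\ge0.9\,\sigma_k\quad\text{and}\quad\MST(Z_k)\le0.8\,\sigma_k
\]
for all $k>N$ with $\rho_k\le\theta\sigma_k$. By Lemma \ref{lem:good}, there are finite sets $A$ of such indices with $s:=\sum_{k\in A}\sigma_k$ arbitrarily large. By Lemmas \ref{lem:ust}, \ref{lem:mst} and \ref{lem:variance}, the count $F=\sum_{k\in A}1_{Z_k}$ has variance at most $cs$ under both laws. Chebyshev's inequality gives
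\[
\UST(F>0.85s)\ge1-c/s,\qquad\MST(F>0.85s)\le c/s .
\]
So the total variation distance between the laws is $1$.
\end{proof}

\begin{corollary}\label{cor:iff}
Suppose that $\beta_k\to0$ and $\limsup_i\sup_jp_{ij}<1$. Then $\MST\sim\UST$ if $G_t$ is eventually forever connected, and $\MST\perp\UST$ if it is not.
\end{corollary}
\begin{proof}
In \eqref{eq:sigma}, the factor $(\Lambda_i-\mu_{ik})/M_i=1-\varepsilon_i-p_{ik}$ is at most $1$, and it is bounded away from $0$ for large $i$. So $\sum_k\sigma_k$ converges if and only if $\sum_k\varepsilon_k$ does. Now use \eqref{eq:basic}.
\end{proof}

Example \ref{ex:windmill} shows that the assumption $\beta_k\to0$ cannot be dropped from the theorem or from the corollary.

\begin{example}
Let $(x_i)$ be positive, decreasing and summable, and let $\mu_{ij}$ be within constant factors of $x_ix_j$. Then $\MST\sim\UST$ if and only if $\sum_iix_i<\infty$. In particular, for $\mu_{ij}\propto(ij)^{-\gamma}$ the laws are equivalent when $\gamma>2$ and singular when $1<\gamma\le2$.
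\end{example}
\begin{proof}
Up to constant factors, $M_i$ is $x_i$, $p_{ij}$ is $x_j$, and $\mu_{ij}/M_{ij}$ is $\min(x_i,x_j)$. So $\beta_k\to0$ by dominated convergence, and $H(\mu)$ is comparable to $\sum_i(i-1)x_i$. For $i\ge3$ both $p_{i1}$ and $p_{i2}$ are bounded below. Thus Corollary \ref{cor:iff}, whose hypotheses do not depend on the labelling, applies.
\end{proof}

\begin{example}
Let $\mu_{i-1,i}=1/i!$ for $i\ge2$ and $\mu_{i-2,i}=a_i/i!$ for $i\ge3$, where $a_i\in[0,1]$, and let there be no other edges. Then $M_i$ is of order $1/i!$ and $\beta_i$ is of order $1/i$. Since $2H(\mu)=\sum_i\beta_i$, the graph is never eventually forever connected. By Theorem \ref{thm:criterion}, the laws are equivalent if and only if $\sum_ia_i/i<\infty$. So the second assumption of Corollary \ref{cor:iff} is also needed.
\end{example}

\section{Restarts}\label{sec:restart}

We no longer assume that $\beta_k\to0$.

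\begin{definition}
For $q>0$ let $\mu^q$ be obtained from $\mu$ by adding a vertex $0$ and edges $\{0,i\}$ of intensity $qM_i$. We write $\MST^q$ and $\UST^q$ for the two laws associated with $\mu^q$.
\end{definition}

In the edge exchangeable model, vertex $i$ is now also observed on its own at rate $qM_i$. The walk now moves to $0$ with probability $q/(1+q)$ at each step, and then restarts from its stationary distribution. Deleting $0$ from its tree gives a random rooted forest of the kind surveyed in \cite{ACGM}. The symbols $G_t$, $M_i$, $p_{ij}$ and $\beta_k$ continue to refer to $\mu$, and we abbreviate $\{i,j\}$ to $ij$.

When $\beta_k\to0$ we will be able to use Corollary \ref{cor:iff}. The next two lemmas treat the remaining case.

\begin{lemma}\label{lem:triangle}
If $\beta_k\not\to0$ and $q>1$, then $\MST^q\perp\UST^q$.
\end{lemma}
\begin{proof}
Fix an edge $ik$ of $\mu$, and run the arrival process of $\mu^q$. Let $x$ be the first time at which two of $0,i,k$ are joined by a path, and $y$ the first time at which all three are. Both have finite second moments. For $v\in\{0,i,k\}$ let $L_v$ be the event that $v$ is the vertex left out at time $x$, and put $J_v:=\E[x(y-x)1_{L_v}]$.

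Write $\{u,v,w\}=\{0,i,k\}$, and add an arrival of $uv$ at time $s$ and an arrival of $uw$ at time $t>s$. Neither closes a cycle if and only if either $t<x$, or $s<x<t<y$ and $L_w$ holds. These pairs $(s,t)$ have area $x^2/2+x(y-x)1_{L_w}$. Adding the case $t<s$ and applying the Mecke formula gives
\begin{equation}\label{eq:mecke}
\MST^q(uv,uw\in T)=\mu^q_{uv}\,\mu^q_{uw}\big(\E[xy]-J_u\big).
\end{equation}

We next bound $J_i-J_0$ from below. By Fubini's theorem,
\[
J_v=\iint_{0<s<t}\Prob(E_v)\,ds\,dt,\qquad E_v:=\{s<x\le t<y\}\cap L_v .
\]
Fix $s<t$ and reveal the arrivals up to time $s$. We may assume that $x>s$. Let $B$ be the component of $k$ at time $s$, where a vertex without edges counts as a component. Reveal also the arrivals during $(s,t]$ of edges with no endpoint in $B$. Let $A$ be the component of $i$ in the graph of all revealed edges, so that $A\cap B=\emptyset$. If $0\in A$, then neither $E_i$ nor $E_0$ occurs.

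Suppose that $0\notin A$. Let $a$ be the conditional probability that no edge between $A$ and $B$ arrives during $(s,t]$, and $b$ the corresponding probability for edges between $0$ and $B$. These two events are conditionally independent. The first set of edges has total intensity at most $\sum_{j\in B}M_j$ and the second has total intensity $q\sum_{j\in B}M_j$, so $a\ge b$. If an edge of the second set arrives and none of the first does, then $E_i$ occurs. The event $E_0$ requires the opposite. Hence the conditional probability of $E_i$ exceeds that of $E_0$ by at least
\[
a(1-b)-(1-a)b=a-b\ge0 .
\]
With probability at least $e^{-(1+q)(M_ks+M_it)}$, no revealed edge touches $i$ or $k$. In that case $x>s$, $A=\{i\}$, $B=\{k\}$ and $a-b=e^{-\mu_{ik}(t-s)}-e^{-qM_k(t-s)}$. Integrating over $s<t$ gives
\[
J_i-J_0\ge\frac{qM_k-\mu_{ik}}{(1+q)(M_i+M_k)\big((1+q)M_i+\mu_{ik}\big)\big((1+q)M_i+qM_k\big)} .
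\]
Since $\mu_{ik}\le\min(M_i,M_k)$, it follows that whenever $M_i\le KM_k$,
\begin{equation}\label{eq:gap}
J_i-J_0\ge\frac{\kappa}{M_iM_k},\qquad\kappa:=\frac{q-1}{(1+q)^2(2+q)(1+K)^2}>0 .
\end{equation}

Choose $\eta>0$ with $\beta_k\ge\eta$ for infinitely many $k$, and put $K:=2/\eta$. Let $I_k$ be the set of neighbours $i$ of $k$ in the support of $\mu$ with $M_i\le KM_k$. The other neighbours contribute at most $1/K$ to $\beta_k$, so $\sum_{i\in I_k}p_{ki}\ge\eta/2$ for infinitely many $k$. Define
\[
Y_k:=\sum_{i\in I_k}1_{0i\in T}\Big(\frac{p_{ki}}q\,1_{0k\in T}-1_{ik\in T}\Big).
\]
At most one $i$ has both $0i\in T$ and $ik\in T$, so $|Y_k|\le1$. Since $M_k\to0$, each edge appears in only finitely many $Y_k$.

Replacing $ik$ by $0k$ is a bijection from the trees containing $0i$ and $ik$ to those containing $0i$ and $0k$. As $p_{ki}/q=\mu^q_{ik}/\mu^q_{0k}$, (U1) gives $\E_{\UST^q}Y_k=0$. On the other hand, \eqref{eq:mecke} and \eqref{eq:gap} give
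\[
\E_{\MST^q}Y_k=\sum_{i\in I_k}qM_i\,\mu_{ik}\,(J_i-J_0)\ge q\kappa\sum_{i\in I_k}p_{ki},
\]
where $J_i$ and $J_0$ refer to the triple $0,i,k$. The right side is at least $q\kappa\eta/2$ infinitely often, so Corollary \ref{cor:soft} applies.
\end{proof}

\begin{lemma}\label{lem:analytic}
If $\beta_k\not\to0$, then for each $\delta>0$ we have $\MST^q\perp\UST^q$ for all but finitely many $q\in[\delta,1]$.
\end{lemma}
\begin{proof}
Let $u_k(q):=\UST^q(0k\in T)$ and $m_k(q):=\MST^q(0k\in T)$. Let $N_k(t)\ge M_k$ be the sum of $M_j$ over the component of $k$ in $G_t$, taken to be $\{k\}$ if $k$ has not arrived. By (U2), $u_k(q)$ is the probability that the walk from $k$ first enters $0$ from $k$. The edge $0k$ is in the discovery tree exactly when, at its first arrival $t$, no other vertex of that component has an edge to $0$. Hence
\[
u_k(q)=\frac q{1+q}\sum_{n\ge0}\frac{(p^n)_{kk}}{(1+q)^n},\qquad m_k(q)=\int_0^\infty qM_k\,\E e^{-qtN_k(t)}\,dt .
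\]
Both formulas define holomorphic functions on $\{\operatorname{Re}q>0\}$, bounded in modulus by $|q|/\operatorname{Re}q$.

Let $q>0$. Since $p_{kk}=0$, we have $u_k(q)\le q/(1+q)+(1+q)^{-2}$. The component of $k$ is $\{k\}$ with probability $e^{-M_kt}$, and it is $\{j,k\}$ with probability at least $t\mu_{jk}e^{-(M_j+M_k)t}$. Therefore
\[
m_k(q)\ge\frac q{1+q}+\frac q{(1+q)^2}\sum_jp_{kj}\Big(\frac{M_k}{M_j+M_k}\Big)^2 .
\]
By Jensen's inequality and $M_j+M_k\le2M_{jk}$, the last sum is at least $\beta_k^2/4$. Thus
\[
m_k(q)-u_k(q)\ge\frac{q\beta_k^2/4-1}{(1+q)^2}.
\]
By Montel's theorem there is a subsequence along which $\beta_k\ge\eta>0$ and $m_k-u_k$ converges to a holomorphic function on the half plane. The limit is positive for real $q>4/\eta^2$, so it has finitely many zeros in $[\delta,1]$. At every other $q$ in that interval, apply Corollary \ref{cor:soft} with $Y_k=1_{0k\in T}$.
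\end{proof}

\begin{theorem}\label{thm:restart}
Let $\mu$ be any finite measure with infinite connected support.
\begin{itemize}
\item If $G_t$ is eventually forever connected, then $\MST^q\sim\UST^q$ for every $q>0$.
\item Otherwise $\MST^q\perp\UST^q$ for every $q>1$, and for all but finitely many $q$ in each interval $[\delta,1]$ with $\delta>0$.
\end{itemize}
\end{theorem}
\begin{proof}
Passing from $\mu$ to $\mu^q$ multiplies $M_e$, for each old edge $e$, by a factor between $1$ and $1+2q$. The new edge $0i$ contributes at most $M_i/\sum_jM_j$ to $H(\mu^q)$. Hence $H(\mu^q)<\infty$ if and only if $H(\mu)<\infty$, and the first claim follows from Theorem \ref{thm:connected}.

Suppose that $H(\mu)=\infty$. If $\beta_k\to0$, then the same estimates show that $\mu^q$ also has this property. Its transition probabilities out of vertices other than $0$ are at most $\max(1,q)/(1+q)<1$. So Corollary \ref{cor:iff} gives singularity for every $q>0$. If $\beta_k\not\to0$, use Lemmas \ref{lem:triangle} and \ref{lem:analytic}.
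\end{proof}

The condition $q>1$ says that the walk restarts with probability greater than one half. It cannot be weakened.

\begin{example}
For each $q\in(0,1]$ there is a $\mu$ with infinite connected support such that $G_t$ is not eventually forever connected and $\MST^q\sim\UST^q$.
\end{example}
\begin{proof}
Use the support of Example \ref{ex:windmill}, and call the common vertex $o$. In the $n$th triangle give the outer edge intensity $2^{-n}$ and the two other edges intensity $a_n2^{-n}$, with $a_n\in(0,1]$ to be chosen. Every outer edge has $\mu_e/M_e\ge1/3$, so $H(\mu)=\infty$.

Condition the arrival process of $\mu^q$ on $0o$ being the first edge to arrive, and condition $\UST^q$ on $0o\in T$. Both events have positive probability. By memorylessness and (U1), the rest of the tree is in each case the corresponding tree of the network with $0$ and $o$ identified, and it is independent between the triangles.

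In that network, each side of the $n$th triangle other than the outer edge consists of two parallel edges, of total intensity $(a_n+q(1+a_n))2^{-n}$. For $a_n=a:=(1-q)/(1+q)$ the three sides have equal intensity, and the two laws on the triangle agree. Each omits a uniformly chosen side and chooses between parallel edges in proportion to their intensities. By continuity we can choose $a_n\in(0,1]$ so close to $a$ that the two laws on the $n$th triangle are within total variation distance $3^{-n}$. The two conditional laws of the whole tree are then within distance $1/2$. So $\MST^q$ and $\UST^q$ are not singular, and Theorem \ref{thm:dichotomy} shows that they are equivalent.
\end{proof}

\end{document}
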